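\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Global and Asymptotically Efficient Range Localization for Arbitrary Sensor Deployments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of an object in $\R^n$ from $m$ Gaussian range measurements. Zeng \textit{et al.} proved that the least squares (LS) estimator and several two-step estimators are asymptotically efficient if the sensors are bounded, stay away from the object, and have a nondegenerate limiting distribution. We remove these hypotheses. For every deployment and every noise level, the squared error of the LS estimator in the normalized ranges is at most $C(n+t)$ with probability at least $1-e^{-t}$, where $C$ is an absolute constant. From this bound we derive explicit necessary and sufficient conditions on the deployment for the existence of a consistent estimator, and for the existence of an estimator that attains the Cram\'er-Rao lower bound locally uniformly. We then construct a two-step estimator that obeys the same finite-sample bound and is consistent, or efficient, whenever any estimator is. It needs neither an initial guess nor the noise level, and it runs in logarithmically many stages, each of cost linear in $m$. We give a scenario in which it is efficient while all four two-step estimators of Zeng \textit{et al.} are inconsistent.
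\end{abstract}

\section{Introduction}
\subsection{Background}
\IEEEPARstart{T}{ime} of arrival (TOA) systems locate an object from its noisy distances to known sensors. Their accuracy is usually judged against the Cram\'er-Rao lower bound (CRLB). That bound comes from linearizing the ranges at the true position. It ignores the curvature of the range spheres, and it ignores distant positions that produce almost the same ranges.

Both effects occur in practice. Sensors on a ceiling are nearly coplanar, the object may be very close to one sensor or far from all of them, and some sensors report much more often than others. For such deployments, one would like to know whether the CRLB can be reached, and by which algorithm.

\subsection{Related Works}
The closest work is that of Zeng, Mu, Chen, Shi and Wu~\cite{zeng}. They assume that the sensors are bounded and separated from the object, and that their sample distribution converges to a measure not carried by a hyperplane. Using Jennrich's theory~\cite{jennrich}, they show that the least squares (LS) estimator is consistent and asymptotically efficient. They also show that one Gauss-Newton (GN) iteration from a bias-corrected squared-range estimate has the same limit law. This scheme has since been carried over to range differences~\cite{tdoa}, planar pose estimation~\cite{pose} and received signal strength~\cite{rss}, again for nondegenerate geometries.

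The squared least squares (S-LS) problem can be solved globally as a generalized trust region subproblem (GTRS)~\cite{beck}. It can also be solved as an eigenvalue problem, including its weighted and degenerate cases~\cite{eig}. Its accuracy is studied in~\cite{danev,chenho}, and iterative reweighting in~\cite{btc}. For the LS problem itself, Pun and So~\cite{punso} proved an error bound and local strong convexity, with constants that depend on the deployment. Sidorenko \textit{et al.}~\cite{sid} added a spatial dimension to escape local minima, and observed that local minima return as the noise grows.

In general nonlinear regression, Wu~\cite{wu} gave a necessary condition for consistency and proved it sufficient under additional hypotheses. Bates and Watts~\cite{bates} proposed curvature measures as diagnostics for linearization. We know of no earlier necessary and sufficient condition for efficient range localization, and of no realizable estimator proved to be efficient whenever efficiency is possible.

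\subsection{Contributions and Organization}
We strengthen the main results of~\cite{zeng}, namely its Theorems 1 and 2 together with its first-step estimators, in three ways.
\begin{enumerate}
\item[$(i).$] We prove a finite-sample bound for the LS estimator whose constant is independent of the sensors, the object, the variances and the dimension (Theorem~\ref{th:ls}). It has no logarithmic factor, which is essential for $(ii)$.
\item[$(ii).$] We replace the sufficient conditions of~\cite{zeng} by necessary and sufficient ones, for consistency (Theorem~\ref{th:cons}) and for efficiency (Theorem~\ref{th:eff}). The necessity statements apply to all estimators.
\item[$(iii).$] We construct a realizable two-step estimator that has all these properties of the LS estimator (Theorem~\ref{th:main}). A new first step is needed, since those of~\cite{zeng} can fail when efficiency is possible (Example~\ref{ex:fail}).
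\end{enumerate}

Several of our tools are borrowed. Bounding LS errors through local entropy is standard~\cite{vdg}; see~\cite{gvh} for local Hellinger entropy in mixture models. Our algorithm uses the lifting of~\cite{beck,sid}, the matching loss of~\cite{auer}, and self-concordant barriers~\cite{nn,nesterov}. Its use of the lifted height as an error radius is related to the relaxed Chebyshev center~\cite{eldar}.

Section~\ref{s:model} sets up the problem. Section~\ref{s:ls} treats the LS estimator, and Section~\ref{s:two} the two-step estimator. Section~\ref{s:finite} draws consequences for the position error. Section~\ref{s:ex} contains examples, and Section~\ref{s:con} concludes. The longer proofs are in the appendices.

{\bf Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\Rightarrow$ is convergence in distribution. For vectors, $\preceq$ is the entrywise order. The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. Minimizers are chosen measurably.

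\section{Localization Problem with Arbitrary Deployments}\label{s:model}
\subsection{Range Measurements and the LS Problem}
An object at $x^o\in\R^n$ is observed by $m>n$ sensors at $a_1,\dots,a_m\in\R^n$, which need not be distinct. The measurements are
\begin{equation}
d_i=R_i+r_i,\qquad R_i:=\|a_i-x^o\|.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as}
The $r_i$ are independent with laws $\mathcal N(0,\sigma_i^2)$. The numbers $\sigma_i>0$ are known up to a common factor.
\end{assumption}

This includes equal but unknown variances. Put $\bar d_i=d_i/\sigma_i$, $f_i(x)=\|x-a_i\|/\sigma_i$ and $f^o=f(x^o)$. Then $\xi:=\bar d-f^o\sim\mathcal N(0,I_m)$. Let $\hat x^{\rm LS}$ be any global solution of
\begin{equation}
\hbox{(\textbf{LS}):}\quad\mathop{\rm minimize}_{x\in\R^n}\ Q(x):=\|f(x)-\bar d\|^2 .
\end{equation}
Let $P_x$ be the law of the data when the object is at $x$, and set
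\[
\rho(x,x')=\|f(x)-f(x')\|,\qquad \rho(x)=\rho(x,x^o).
\]
The Kullback-Leibler divergence between $P_x$ and $P_{x'}$ is $\rho(x,x')^2/2$.

\subsection{Fisher Information and Asymptotic Efficiency}
Let $e_i(x)=(x-a_i)/\|x-a_i\|$, with $e_i(a_i)=0$, and let $J(x)$ have rows $e_i(x)^\top/\sigma_i$. The Fisher information is $F(x)=J(x)^\top J(x)$. We write $J=J(x^o)$ and $F=F(x^o)$, so that ${\rm CRLB}=\tr F^{-1}$.

A \emph{scenario} is any sequence of problems $(m,(a_i),(\sigma_i),x^o)$ with $n$ fixed and $F$ nonsingular. We suppress the index of the sequence. Everything but $n$ may vary with it, so scenarios include large samples, small noise and degenerating geometries.

\begin{definition}\label{def}
A sequence of positions $x$ is \emph{confusable} if $\rho(x)$ stays bounded. An estimator $\hat x$ is \emph{asymptotically efficient} if, for every confusable sequence $x$,
\[
F(x)^{1/2}(\hat x-x)\Rightarrow\mathcal N(0,I_n)\quad\text{under }P_x .
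\]
\end{definition}

For a confusable sequence, $P_x$ and $P_{x^o}$ are mutually contiguous~\cite[Ch.~6]{vdv}, so no test can reliably tell $x$ from $x^o$. Some uniformity is needed in the definition. Otherwise one could ignore the data and draw from $\mathcal N(x^o,F^{-1})$. In the setting of~\cite{zeng}, the confusable sequences are $x^o+O(m^{-1/2})$, and Definition~\ref{def} is the usual notion of a regular efficient estimator.

\subsection{Problems of Interest}
\textit{For exactly which deployments is consistent, or asymptotically efficient, localization possible? Is there one realizable estimator that succeeds for all of them?}

\section{Exact Conditions for Efficiency of the LS Estimator}\label{s:ls}
Our starting point is a bound in which the geometry plays no role. It is proved in Appendix~\ref{ap:ls}.

\begin{theorem}[Geometry-free error bound]\label{th:ls}
There is an absolute constant $C$ with the following property. For every $t\ge0$, with probability at least $1-e^{-t}$, all $x,x'\in\R^n$ with $Q(x)\le Q(x')$ satisfy
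\begin{equation}\label{eq:select}
\rho(x)^2\le3\rho(x')^2+C(n+t).
\end{equation}
In particular, $\rho(\hat x^{\rm LS})^2\le C(n+t)$.
\end{theorem}

To return to positions, we express $\rho$ geometrically. For a hyperplane $\mathcal S$, let $\tau=\tau(\mathcal S)=2\dist(x^o,\mathcal S)$ and
\[
\Gamma(\mathcal S)^2=\sum_{i=1}^m\frac{\dist(a_i,\mathcal S)^2}{\sigma_i^2}\,\frac{\tau^2}{(\tau+R_i)^2}.
\]

\begin{lemma}\label{le:mirror}
If $x\ne x^o$ is the mirror image of $x^o$ in $\mathcal S$, then $\Gamma(\mathcal S)\le\rho(x)\le4\Gamma(\mathcal S)$.
\end{lemma}
\begin{proof}
We have $|\|x-a_i\|^2-R_i^2|=2\tau\dist(a_i,\mathcal S)$. Divide by $\|x-a_i\|+R_i$, which lies between $(\tau+R_i)/2$ and $2(\tau+R_i)$.
\end{proof}

The next theorem shows that, for ranges, Wu's necessary condition~\cite{wu} is sufficient with no further hypothesis.

\begin{theorem}[Consistency]\label{th:cons}
Fix an infinite sequence $(a_i,\sigma_i)$, use its first $m$ terms, and let $m\to\infty$. The following are equivalent.
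\begin{enumerate}
\item[(a)] Some estimator converges to $x^o$ in probability for every $x^o\in\R^n$.
\item[(b)] For every hyperplane $\mathcal S$,
\begin{equation}\label{eq:series}
\sum_{i=1}^\infty\frac{\dist(a_i,\mathcal S)^2}{\sigma_i^2(1+\|a_i\|)^2}=\infty .
\end{equation}
\item[(c)] For every $x^o$, any estimator with $\rho(\hat x)=O_p(1)$, in particular $\hat x^{\rm LS}$, converges to $x^o$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x\ne x^o$ be mirror images in $\mathcal S$. Then $\tau+R_i\asymp1+\|a_i\|$ uniformly in $i$. By Lemma~\ref{le:mirror}, \eqref{eq:series} holds if and only if $\rho(x)\to\infty$. If $\rho(x)$ stays bounded, contiguity prevents consistency at both points. Thus (a) implies (b).

Assume (b) and fix $K,\epsilon>0$. The sets $\{x:\rho(x)\le K,\ \|x-x^o\|\ge\epsilon\}$ are compact, decrease with $m$, and have empty intersection. They are therefore empty for large $m$, which gives (c). Finally, (c) implies (a) by Theorem~\ref{th:ls}.
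\end{proof}

For efficiency, let $\delta=\|F^{-1}\|^{1/2}$ be the longest semi-axis of the CRLB ellipsoid. Define the \emph{curvature} $\kappa$ and the \emph{mirror separation} $\gamma$ by
\begin{equation}
\kappa^2=\sum_{i=1}^m\frac{\delta^4}{\sigma_i^2(\delta+R_i)^2},\qquad
\gamma=\inf_{\tau(\mathcal S)\ge\delta/\sqrt\kappa}\Gamma(\mathcal S).
\end{equation}
The first measures, in noise units, how far the range spheres bend over a distance $\delta$. The second measures how well the sensors reject distant mirror images of the object.

\begin{theorem}[Asymptotic efficiency]\label{th:eff}
In any scenario, the following are equivalent.
\begin{enumerate}
\item[(a)] Some estimator is asymptotically efficient.
\item[(b)] The deployment satisfies
\begin{equation}\label{eq:cond}
\kappa\to0\quad\text{and}\quad\gamma\to\infty .
\end{equation}
\item[(c)] The LS estimator is asymptotically efficient.
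\end{enumerate}
\end{theorem}

Appendix~\ref{ap:suff} proves that (b) implies (c), and Appendix~\ref{ap:nec} proves that (a) implies (b). The estimator in (a) may be randomized and tailored to the scenario. Corollary~\ref{co:classic} below shows that the hypotheses of~\cite{zeng} imply~\eqref{eq:cond}.

\section{Global and Efficient Two-step Localization}\label{s:two}
\subsection{One Gauss-Newton Iteration}
Given a first-step estimate $\hat x$, let
\begin{equation}\label{eq:gn}
\hat x^+=\hat x+F(\hat x)^{-1}J(\hat x)^\top(\bar d-f(\hat x)),
\end{equation}
with $\hat x^+=\hat x$ if $F(\hat x)$ is singular. Let $\hat x^{\rm GN}$ be whichever of $\hat x$ and $\hat x^+$ has the smaller value of $Q$. The next result is proved in Appendix~\ref{ap:suff}.

\begin{theorem}\label{th:gn}
Suppose that~\eqref{eq:cond} holds and that $\rho(\hat x)=O_p(1)$ under $P_{x^o}$. Then $\hat x^{\rm GN}$ is asymptotically efficient, and $F^{1/2}(\hat x^{\rm GN}-\hat x^{\rm LS})=o_p(1)$.
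\end{theorem}

The condition $\rho(\hat x)=O_p(1)$ takes the place of $\sqrt m$-consistency. It asks for the optimal order of accuracy in all directions at once, however different these orders are.

\subsection{A First Step for Every Deployment}
For $y=(x,s)\in\R^{n+1}$, put $\omega(y)=s-\|x\|^2$. On the convex set $\mathcal Y=\{y:\omega(y)\ge0\}$, define
\[
f_i(y)=\sigma_i^{-1}\sqrt{\|x-a_i\|^2+\omega(y)} .
\]
These are the normalized ranges of a point at height $\sqrt{\omega(y)}$ above $x$. Each $f_i(y)^2$ is affine in $y$, and $f(y^o)=f^o$ for $y^o=(x^o,\|x^o\|^2)$. For $\bar y=(\bar x,\bar s)$ with $\omega(\bar y)>0$, let
\[
T_{\bar y}(y)=\frac{\|x-\bar x\|^2+\omega(y)}{\omega(\bar y)} .
\]
This function is also affine in $y$. It controls all $m$ ranges at once.

\begin{lemma}\label{le:dom}
For all $y\in\mathcal Y$ and all $i$, $f_i(y)^2\le(1+T_{\bar y}(y))f_i(\bar y)^2$.
\end{lemma}
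\begin{proof}
Let $b=\|\bar x-a_i\|^2+\omega(\bar y)$. The triangle and Cauchy-Schwarz inequalities give $\|x-a_i\|^2\le(1+\|x-\bar x\|^2/\omega(\bar y))b$. Add the inequality $\omega(y)\le b\,\omega(y)/\omega(\bar y)$.
\end{proof}

The algorithm builds interior points $y_k$ at the levels $\lambda_k=2^{-k}\|\bar d\|^2$. Given $y_k$, put $g=f(y_k)$. The next point approximately minimizes
\begin{multline}\label{eq:H}
\hbox{(\textbf{Lift}):}\quad H_k(y)=\frac1{\lambda_{k+1}}\sum_{i=1}^m\frac{\frac23f_i(y)^3-\bar d_if_i(y)^2}{g_i}\\
+\tfrac12T_{y_k}(y)-\log\omega(y).
\end{multline}
The measurements multiply affine functions of $y$. Hence $H_k$ is strictly convex whatever their signs, and no measurement is squared in the sum. We will show that the last two terms keep $\|x-x^o\|$ below a multiple of the height. By Lemma~\ref{le:dom}, this prevents the weights $1/g_i$ from amplifying the noise.

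Each $y_k$ is converted to a position $x_k$ by solving
\begin{equation}\label{eq:round}
\hbox{(\textbf{Round}):}\quad\mathop{\rm minimize}_{x\in\R^n}\ \sum_{i=1}^m\frac{(f_i(x)^2-g_i^2)^2}{g_i^2}.
\end{equation}
This is a weighted S-LS problem for the fitted ranges. After $O(mn^2)$ operations, a global minimizer is obtained from eigenvalue problems of size at most $2n+1$, also for degenerate deployments~\cite[Sec.~III]{eig}.

To minimize $H_k$, we use the damped Newton step
\begin{equation}\label{eq:newton}
y\leftarrow y-\frac{\nabla^2H_k(y)^{-1}\nabla H_k(y)}{1+\eta(y)},
\end{equation}
where $\eta^2=\nabla H_k^\top(\nabla^2H_k)^{-1}\nabla H_k$. Algorithm~\ref{alg} gives the whole procedure. It is unchanged if all $\sigma_i$ are multiplied by one factor, so it can be run under Assumption~\ref{as}.

\begin{algorithm}
\caption{The Lift-Round Estimator}\label{alg}
\begin{algorithmic}[1]
\State Set $W=\sum_i\sigma_i^{-2}$ and $\bar a=W^{-1}\sum_i\sigma_i^{-2}a_i$.
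\State Set $y_0=(\bar a,\|\bar a\|^2+4\|\bar d\|^2/W)$.
\For{$k=0,1,2,\dots$}
\State Obtain $x_k$ from~\eqref{eq:round} with $g=f(y_k)$.
\State If $800\,m\lambda_k\le Q(x_k)$, leave the loop.
\State Starting at $y_k$, repeat~\eqref{eq:newton} until $\eta\le1/5$, but at most $2000$ times. Call the result $y_{k+1}$.
\EndFor
\State Output the point $\hat x^{\rm LR}$ of $\{\bar a,x_0,\dots,x_k\}$ with the smallest $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:first}
There is an absolute constant $C$ such that, for every deployment and every $t\ge0$,
\begin{equation}\label{eq:tail}
P\big(\rho(\hat x^{\rm LR})^2>C(n+t)\big)\le e^{-t}.
\end{equation}
Almost surely, Algorithm~\ref{alg} stops at an index
\[
k\le\max\big\{0,\lceil\log_2(800\,m\|\bar d\|^2/\min Q)\rceil\big\}<\infty .
\]
If $m\ge C(n+t)$, then $k\le\log_2(m+\|f^o\|^2)+C$ with probability at least $1-e^{-t}$. Each stage takes $O(mn^2)$ arithmetic operations and square roots, plus one solution of~\eqref{eq:round}.
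\end{theorem}

The proof is in Appendix~\ref{ap:alg}.

\subsection{The Two-step Estimator}
Let $\hat x^{\rm TS}$ be the estimator $\hat x^{\rm GN}$ obtained from $\hat x=\hat x^{\rm LR}$.

\begin{theorem}[Main result]\label{th:main}
The estimator $\hat x^{\rm TS}$ has the following properties.
\begin{enumerate}
\item[(a)] It satisfies~\eqref{eq:tail}, with an absolute constant, for every deployment.
\item[(b)] In the setting of Theorem~\ref{th:cons}, it is consistent at every $x^o$ whenever some estimator is.
\item[(c)] In every scenario, it is asymptotically efficient whenever some estimator is, that is, exactly when~\eqref{eq:cond} holds. In that case $F^{1/2}(\hat x^{\rm TS}-\hat x^{\rm LS})=o_p(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $Q(\hat x^{\rm TS})\le Q(\hat x^{\rm LR})$, part (a) follows from Theorems~\ref{th:ls} and~\ref{th:first}, each used with $t+1$. Part (b) then follows from Theorem~\ref{th:cons}, and part (c) from Theorems~\ref{th:eff}--\ref{th:first}.
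\end{proof}

\section{Finite-sample Analysis of the Position Error}\label{s:finite}
In this section, $\hat x$ is either $\hat x^{\rm LS}$ or $\hat x^{\rm TS}$.

\subsection{Error Probabilities}
These estimators remain close to optimal when the CRLB is out of reach. For $\epsilon>0$, let $x_\epsilon$ minimize $\rho(x)$ subject to $\|x-x^o\|\ge\epsilon$, and put $\rho_\epsilon=\rho(x_\epsilon)$.

\begin{corollary}
For every deployment, with $C$ absolute,
\[
P(\|\hat x-x^o\|\ge\epsilon)\le\exp(n-\rho_\epsilon^2/C).
\]
Conversely, every estimator $\tilde x$ satisfies
\[
\max_{x\in\{x^o,x_\epsilon\}}P_x(\|\tilde x-x\|\ge\epsilon/2)\ge\Phi(-\rho_\epsilon/2),
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}
\begin{proof}
The first event implies $\rho(\hat x)\ge\rho_\epsilon$, so Theorems~\ref{th:ls} and~\ref{th:main} apply. For the second claim, test $x^o$ against $x_\epsilon$ by choosing the point nearer to $\tilde x$. The average error of any such test is at least that of the likelihood ratio test, which is $\Phi(-\rho_\epsilon/2)$.
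\end{proof}

Once $\rho_\epsilon^2\ge2Cn$, the two exponents agree up to an absolute factor.

\subsection{Mean Squared Error for Regular Deployments}
We next recover Theorem 1 of~\cite{zeng}. We also obtain an almost sure rate and convergence of the mean squared error, which does not follow from a limit law alone.

\begin{corollary}\label{co:classic}
Let $\sigma_i=\sigma$ and $x^o$ be fixed. Suppose that the sequence $(a_i)$ is bounded and bounded away from $x^o$, and that its sample distribution converges to a measure not carried by a hyperplane. Then~\eqref{eq:cond} holds, $\|\hat x-x^o\|=O(\sqrt{\log m/m})$ almost surely, and
\[
\mathbb E\|\hat x-x^o\|^2/\tr F^{-1}\to1 .
\]
\end{corollary}
\begin{proof}
The sample covariance of the sensors has a positive definite limit. So, for large $m$, the root mean square of $\dist(a_i,\mathcal S)$ is bounded below uniformly in $\mathcal S$. It is also at least $\tau/2-\sup_iR_i$, and hence at least $c(\tau+\sup_iR_i)$. Thus $\Gamma(\mathcal S)\ge c\sqrt m\,\tau$, and by Lemma~\ref{le:mirror},
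\begin{equation}\label{eq:growth}
\rho(x)\ge c\sqrt m\|x-x^o\|\quad\text{for all }x .
\end{equation}
Letting $x\to x^o$ and using $\tr F=m/\sigma^2$ gives $\delta\asymp m^{-1/2}$. Hence $\kappa\asymp m^{-1/2}$ and $\gamma\ge c/\sqrt\kappa$.

The almost sure rate follows from~\eqref{eq:growth}, the tail bound with $t=2\log m$, and the Borel-Cantelli lemma. The same two bounds make $\|F^{1/2}(\hat x-x^o)\|^2$ uniformly integrable. Therefore the second moment matrix of $F^{1/2}(\hat x-x^o)$ tends to $I_n$, which gives the last claim.
\end{proof}

\section{Examples and Discussions}\label{s:ex}
The following planar examples are worked out analytically.

\begin{example}[A rarely used sensor]
Let $\sigma_i=1$, and fix three noncollinear sensors. Suppose that $x^o\ne a_3$ is off the line $\mathcal S_0$ through $a_1$ and $a_2$. Sensors $a_1$ and $a_2$ measure $M\to\infty$ times each, and $a_3$ measures $M'\le M$ times. If $M'/M\to0$, the object is not asymptotically uniquely localizable in the sense of~\cite{zeng}; compare Example 3 there.

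Here $\delta\asymp\kappa\asymp M^{-1/2}$, so $\gamma$ involves the lines with $\tau$ at least of order $M^{-1/4}$. Fix a small $c_0>0$. If such a line is farther than $c_0$ from $a_1$ or $a_2$, then $\Gamma^2\ge c\sqrt M$. Otherwise it stays away from $x^o$ and $a_3$, and $\Gamma^2\ge cM'$. Also $\Gamma(\mathcal S_0)^2\asymp M'$. Thus efficient localization is possible if and only if $M'\to\infty$, however slowly.
\end{example}

\begin{example}[A thin array]\label{ex:thin}
Let $x^o=0$ and $\sigma_i=\sigma$. Take $m/4$ measurements from each of the points $(\pm\cos\alpha,\pm\sin\alpha)$, where $0<\alpha\le\pi/4$. Then
\[
\delta=\frac{\sigma}{\sqrt m\sin\alpha},\qquad\kappa=\frac{\delta}{(1+\delta)\sin\alpha}.
\]
The mean squared distance from the sensors to any line is at least $\sin^2\alpha$, so $\gamma\ge1/(\sqrt\kappa+\delta)$. Efficient localization is therefore possible if and only if $m\alpha^4/\sigma^2\to\infty$. The CRLB tends to zero under the weaker condition $m\alpha^2/\sigma^2\to\infty$.
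\end{example}

\begin{example}[Failure of the squared-range first steps]\label{ex:fail}
In Example~\ref{ex:thin}, take $\alpha=\pi/4$ and $\sigma=m^{1/3}$. Then $\hat x^{\rm TS}$ is efficient, with error of order $m^{-1/6}$. We show that all four two-step estimators of~\cite{zeng} are inconsistent.

Let $\varepsilon_j$ be the average of $d_i^2-1-\sigma^2$ at the site $a_j$, for $j=1,\dots,4$. The variables $m^{-1/6}\varepsilon_j$ tend to independent $\mathcal N(0,8)$ variables. Put $\bar\varepsilon=\frac14\sum_j\varepsilon_j$ and $x_L=-\frac14\sum_j\varepsilon_ja_j$. Up to a factor $m$ and an additive constant, the bias-eliminated objective of~\cite{zeng} is
\[
(s-\bar\varepsilon)^2+2\|x-x_L\|^2 .
\]
Its unconstrained estimators, Bias-Eli-Lin and Noise-Est-Lin, both return $x_L$, and $\|x_L\|\to\infty$ in probability. Noise-Est also returns $x_L$ when $\|x_L\|^2\le\sigma^2+\bar\varepsilon$, which has probability tending to one. Bias-Eli imposes $s=\|x\|^2$. Its solution satisfies $(\|x\|^2-\bar\varepsilon+1)x=x_L$ and $x^\top x_L\ge0$, so $\|x\|^2\ge\bar\varepsilon-1$. In all four cases, the first-step estimate has $\|\hat x\|\ge\log m$ with probability at least $1/2-o(1)$.

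On this event, $e_j:=e_j(\hat x)=v+o(1)$, where $v=\hat x/\|\hat x\|$. The GN iterate solves
\[
\textstyle\sum_je_j\big(e_j^\top(\hat x^+-a_j)-1-\bar r_j\big)=0,
\]
where the noise averages $\bar r_j$ are $o_p(1)$. If $\|\hat x^+\|\le1/2$, the inner product with $v$ gives $4(v^\top\hat x^+-1)=o_p(1)$, whereas the left side is at most $-2$. Hence $\|\hat x^+-x^o\|>1/2$ with probability at least $1/2-o(1)$. This does not contradict~\cite{zeng}, where $\sigma$ is fixed.
\end{example}

\section{Conclusions}\label{s:con}
Under Gaussian noise, the CRLB for range localization can be attained locally uniformly exactly when the curvature $\kappa$ vanishes and the mirror separation $\gamma$ diverges. One two-step estimator attains it in all such scenarios, and satisfies a geometry-free error bound for every deployment. It matches the statistical guarantees of the LS estimator, but we do not claim that it returns the exact LS minimizer. The numerical constants were chosen to keep the proofs short and have not been optimized. Unknown variance ratios, and efficiency in growing dimension, are not treated here.

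\appendices

\section{Proof of Theorem~\ref{th:ls}}\label{ap:ls}
We work with the lifted ranges $\mathcal G=\{f(y):y\in\mathcal Y\}$ of Section~\ref{s:two}. This set contains $f(\R^n)$.

\begin{lemma}\label{le:ent}
For $r>0$ and $0<\epsilon\le1$, the set $\mathcal G_r=\{g\in\mathcal G:\|g-f^o\|\le r\}$ can be covered by at most $(21/\epsilon^2)^{n+1}$ balls of radius $\epsilon r$.
\end{lemma}
\begin{proof}
Squares of vectors are taken entrywise. The set
\[
\mathcal K=\{(2f^o_i\alpha_i+\beta_i)_{i\le m}:\|\alpha\|\le r,\ \|\beta\|_1\le r^2\}
\]
is the unit ball of a norm on $\R^m$. For $g\in\mathcal G_r$ and $b=g-f^o$, the choice $\alpha=b$, $\beta=b^2$ shows that $g^2-(f^o)^2\in\mathcal K$. These vectors lie in a subspace of dimension at most $n+1$, because $f(y)^2$ is affine in $y$.

Let $\vartheta=\epsilon^2/7$. By comparing volumes, there is a subset of $\mathcal G_r$ of size at most $(3/\vartheta)^{n+1}$ such that each $g\in\mathcal G_r$ has $g^2-g'^2\in\vartheta\mathcal K$ for some $g'$ in the subset. Put $w_i=|g_i-g_i'|$. Since $f_i^o\le g_i+|b_i|$, there are $\alpha,\beta$ as above with
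\[
w_i(g_i+g_i')\le\vartheta(2g_i|\alpha_i|+2|b_i\alpha_i|+|\beta_i|).
\]
If $w_i\ne0$, multiply by $w_i/(g_i+g_i')\le1$. This gives
\[
w_i^2\le\vartheta(2w_i|\alpha_i|+2|b_i\alpha_i|+|\beta_i|).
\]
Summing and using $\|w\|\le2r$, we obtain $\|w\|^2\le7\vartheta r^2=\epsilon^2r^2$.
\end{proof}

We use Dudley's entropy bound and Gaussian concentration in the following form~\cite[Cor.~2.2.8, Prop.~A.2.1]{vw}. Suppose that $\mathcal V\subset\R^m$ lies in the ball of radius $r$ about $0$, and that for each $\epsilon\in(0,1)$ it can be covered by $(B/\epsilon)^D$ balls of radius $\epsilon r$, where $B\ge2$ and $D\ge1$. Then, for $u\ge0$,
\begin{equation}\label{eq:dudley}
P\Big(\sup_{v\in\mathcal V}|\xi^\top v|>C_Br\sqrt{D+u}\Big)\le e^{-u}.
\end{equation}

\begin{lemma}\label{le:noise}
Let $\epsilon_0=1/160$ and $\Lambda=C_0(n+t)$, where $C_0$ is a large absolute constant. With probability at least $1-e^{-t}$,
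\begin{equation}\label{eq:n1}
|\xi^\top(p-f^o)|\le\epsilon_0\|p-f^o\|^2+\Lambda
\end{equation}
for all $p\in\mathcal G$, and
\begin{equation}\label{eq:n2}
\Big|\sum_i\xi_i\frac{p_i^2-(f_i^o)^2}{g_i}\Big|\le\epsilon_0\big(\|p-f^o\|^2+\|g-f^o\|^2\big)+\Lambda
\end{equation}
for all $p,g\in\mathcal G$ such that $g$ has positive entries, $p\preceq3g$ and $f^o\preceq3g$.
\end{lemma}
\begin{proof}
Let $\psi_i(p,g)=(p_i^2-(f_i^o)^2)/g_i$. On the convex set where $g_i>0$, $0\le p_i\le3g_i$ and $f_i^o\le3g_i$, its two partial derivatives are bounded by $6$ and $9$. So $\psi$ is $11$-Lipschitz on the admissible pairs. Also $\|\psi\|\le6\|p-f^o\|$.

Write $w^2=\|p-f^o\|^2+\|g-f^o\|^2$. Apply Lemma~\ref{le:ent} to both $p$ and $g$. It shows that~\eqref{eq:dudley} applies to the image under $\psi$ of the admissible pairs with $w\le r$, with radius $6r$, $D=4(n+1)$ and an absolute $B$. Take $r=r_j=2^jr_0$ and $u=t+j+2$ for $j=0,1,\dots$. If $r_0$ is a large absolute multiple of $\sqrt{n+t}$, then outside an event of probability at most $e^{-t}/2$,
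\[
\sup_{w\le r_j}|\xi^\top\psi|\le Cr_j\sqrt{n+t+j+2}\le\epsilon_0r_j^2/4
\]
for all $j$. Using the least $j$ with $w\le r_j$ gives~\eqref{eq:n2} with $\Lambda=\epsilon_0r_0^2/4$. The same argument with $\psi=p-f^o$ gives~\eqref{eq:n1}.
\end{proof}

Since $Q(x)-\|\xi\|^2=\rho(x)^2-2\xi^\top(f(x)-f^o)$, inequality~\eqref{eq:n1} yields
\begin{equation}\label{eq:sandwich}
\tfrac12\rho(x)^2-2\Lambda\le Q(x)-\|\xi\|^2\le\tfrac32\rho(x)^2+2\Lambda
\end{equation}
for all $x$. Hence $Q(x)\le Q(x')$ implies $\rho(x)^2\le3\rho(x')^2+8\Lambda$. Taking $x'=x^o$ gives the bound for $\hat x^{\rm LS}$. \hfill$\square$

\section{Proof of Sufficiency in Theorem~\ref{th:eff} and of Theorem~\ref{th:gn}}\label{ap:suff}
Assume~\eqref{eq:cond}. For a position $x$, write
\[
h=x-x^o,\quad\theta=F^{1/2}h,\quad q(x)=f(x)-f^o-Jh .
\]
Then $\|h\|\le\delta\|\theta\|$. Let $\bar J(x)=J(x)F^{-1/2}$ and $\bar J=\bar J(x^o)$. The matrix $\bar J$ has orthonormal columns, so $\zeta:=\bar J^\top(\bar d-f^o)$ has law $\mathcal N(0,I_n)$ under $P_{x^o}$.

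\emph{Step 1: linearization.} We have the elementary bounds
\begin{align*}
0\le\sigma_iq_i(x)&\le\min\{2\|h\|,\|h\|^2/(2R_i)\},\\
\|e_i(x)-e_i(x^o)\|&\le\min\{2,2\|h\|/R_i\},
\end{align*}
where the second entries are omitted if $R_i=0$. If $\|h\|\le K\delta$ with $K\ge1$, the right sides are at most $3K^2\delta^2/(\delta+R_i)$ and $4K\delta/(\delta+R_i)$. Consequently,
\begin{equation}\label{eq:lin}
\|q(x)\|\le3K^2\kappa,\qquad\|\bar J(x)-\bar J\|\le4K\kappa .
\end{equation}
Fix $L$ and suppose that $\rho(x)\le L$. Eventually $\gamma>L$ and $\kappa\le1$, and then Lemma~\ref{le:mirror} forces $\|h\|<\delta/\sqrt\kappa$. By~\eqref{eq:lin} with $K=\kappa^{-1/2}$,
\begin{equation}\label{eq:local}
\|\theta\|=\|Jh\|\le\rho(x)+\|q(x)\|\le L+3 .
\end{equation}

\emph{Step 2: the noise term.} We claim that, for fixed $K\ge1$,
\begin{equation}\label{eq:equi}
\sup_{\|h\|\le K\delta}\|(\bar J(x)-\bar J)^\top\xi\|=O_p(\kappa).
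\end{equation}
Fix a coordinate $j$, and consider the functions
\[
a\mapsto\Big[\frac{x-a}{\|x-a\|}-\frac{x^o-a}{\|x^o-a\|}\Big]_j,\qquad\|h\|\le K\delta,
\]
with $0/0=0$. Their subgraphs are fibers, over the parameter $(x,x^o)$, of one fixed semialgebraic set. So their Vapnik-Chervonenkis (VC) dimension is bounded in terms of $n$~\cite{gj}. They have the envelope $4K\delta/(\delta+\|a-x^o\|)$. Let $\mu$ be the sum of point masses of size $\sigma_i^{-2}$ at the $a_i$. The envelope has $L^2(\mu)$ norm $r=4K\kappa/\delta$.

By the covering theorem for VC classes~\cite[Thm.~2.6.7]{vw}, the class is covered by $(C_n/\epsilon)^{C_n}$ balls of $L^2(\mu)$ radius $\epsilon r$. By~\eqref{eq:dudley}, the supremum of $|[(J(x)-J)^\top\xi]_j|$ is $O_p(\kappa/\delta)$. Since $\|F^{-1/2}\|=\delta$, this proves~\eqref{eq:equi}.

Next, $\xi^\top q(x)=\int_0^1\xi^\top(\bar J(x^o+uh)-\bar J)\theta\,du$. By~\eqref{eq:lin} and~\eqref{eq:equi}, uniformly for $\|\theta\|\le K$,
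\begin{equation}\label{eq:quad}
Q(x)=\|\xi\|^2-\|\zeta\|^2+\|\theta-\zeta\|^2+o_p(1).
\end{equation}

\emph{Step 3: expansion of the estimators.} By Theorem~\ref{th:ls} and~\eqref{eq:local}, $\hat\theta^{\rm LS}=O_p(1)$. Comparing it with the point $\theta=\zeta$ in~\eqref{eq:quad} gives $\hat\theta^{\rm LS}=\zeta+o_p(1)$.

In Theorem~\ref{th:gn}, \eqref{eq:local} likewise gives $\hat\theta=O_p(1)$. Put $\hat J=\bar J(\hat x)$. By~\eqref{eq:lin}, $\hat J^\top\hat J=I_n+o_p(1)$. With probability tending to one, \eqref{eq:gn} therefore reads
\[
\hat\theta^+=\hat\theta+(\hat J^\top\hat J)^{-1}\hat J^\top\big(\xi-\bar J\hat\theta-q(\hat x)\big).
\]
By~\eqref{eq:lin} and~\eqref{eq:equi}, this equals $\zeta+o_p(1)$. Since $\hat\theta^{\rm GN}=O_p(1)$ and $Q(\hat x^{\rm GN})\le Q(\hat x^+)$, \eqref{eq:quad} gives $\hat\theta^{\rm GN}=\zeta+o_p(1)$.

\emph{Step 4: confusable sequences.} Let $x$ be confusable. By contiguity, both expansions remain valid under $P_x$. By~\eqref{eq:local} and~\eqref{eq:lin}, $q(x)\to0$ in norm and $F^{-1/2}F(x)F^{-1/2}\to I_n$. Under $P_x$, the statistic $\zeta$ has law $\mathcal N(\theta+\bar J^\top q(x),I_n)$. So both $F^{1/2}(\hat x^{\rm LS}-x)$ and $F^{1/2}(\hat x^{\rm GN}-x)$ tend to $\mathcal N(0,I_n)$. The matrices $F(x)^{1/2}F^{-1/2}$ are bounded and all their limit points are orthogonal. Hence $F^{1/2}$ may be replaced by $F(x)^{1/2}$. \hfill$\square$

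\section{Proof of Necessity in Theorem~\ref{th:eff}}\label{ap:nec}
Let $\hat x$ be asymptotically efficient. The idea is that the mean of its limit law already uses all the information in the data. Its covariance therefore cannot vary with the position, and this forces the model to be flat.

Put $Z=F^{1/2}(\hat x-x^o)$ and $G(x)=F^{-1/2}F(x)F^{-1/2}$, and again write $\theta=F^{1/2}(x-x^o)$.

\emph{Step 1: along any confusable sequence, $\theta$, $G(x)$ and $G(x)^{-1}$ are eventually bounded.} By polar decomposition, $F(x)^{1/2}F^{-1/2}$ is an orthogonal matrix times $G(x)^{1/2}$. Convergence to $\mathcal N(0,I_n)$ is preserved by any sequence of orthogonal matrices. So, under $P_x$,
\begin{equation}\label{eq:limit}
Z':=G(x)^{1/2}(Z-\theta)\Rightarrow\mathcal N(0,I_n).
\end{equation}
In particular, $G(x)$ is eventually nonsingular. Also $Z\Rightarrow\mathcal N(0,I_n)$ under $P_{x^o}$. By mutual contiguity, $Z$ is tight under $P_x$, and $Z'$ is tight under $P_{x^o}$. Deterministic affine images of an asymptotically standard normal vector are tight only if their coefficients are bounded. Apply this to~\eqref{eq:limit} under $P_{x^o}$, and to $Z=G(x)^{-1/2}Z'+\theta$ under $P_x$. The claim follows.

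\emph{Step 2: the information is asymptotically constant.} Let $v$ be a unit eigenvector of $F$ with eigenvalue $\delta^{-2}$. For $s\in\R$, put
\[
x_s=x^o+s\delta v,\quad G_s=G(x_s),\quad\iota(s)=v^\top G_sv .
\]
The point $x_s$ has $\theta=sv$. The curve $s\mapsto f(x_s)$ is Lipschitz, with speed $\sqrt{\iota(s)}$ almost everywhere. Fix $K>0$, and let $\mathcal I$ be the interval of those $s$ for which $|\int_0^s\sqrt\iota\,|\le K$. Then $\rho(x_s)\le K$ on $\mathcal I$. By Step 1, $|s|$, $\|G_s\|$ and $\|G_s^{-1}\|$ are eventually bounded uniformly on $\mathcal I$. In this step, constants may depend on these bounds.

Twice the Kullback-Leibler divergence of $\mathcal N(s'v,G'^{-1})$ from $\mathcal N(sv,G^{-1})$ equals
\[
(s-s')^2v^\top Gv+\tr(GG'^{-1})-n-\log\det(GG'^{-1}).
\]
On a compact set of positive definite matrices, the last three terms add up to at least $c\|G-G'\|^2$. We deduce that, uniformly for $s,s'\in\mathcal I$,
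\begin{multline}\label{eq:kl}
(s-s')^2\iota(s)+c\|G_s-G_{s'}\|^2-o(1)\\
\le\rho(x_s,x_{s'})^2\le(s'-s)\int_s^{s'}\iota .
\end{multline}
For the first inequality, take any sequences $s,s'\in\mathcal I$ and pass to a subsequence on which $s,s',v,G_s,G_{s'}$ converge. By~\eqref{eq:limit}, the laws of $Z$ under $P_{x_s}$ and $P_{x_{s'}}$ tend to normal laws of the above form. The divergence does not increase on passing from the data to $Z$, and it is lower semicontinuous under weak convergence. This proves the first inequality. The second bounds a chord by the arc length and uses Cauchy-Schwarz.

Since $\iota$ is bounded, \eqref{eq:kl} first gives $\|G_s-G_{s'}\|\le C|s-s'|+o(1)$. The right side of~\eqref{eq:kl} is then at most $(s-s')^2\iota(s)+C|s-s'|^3+o(1)$. Using~\eqref{eq:kl} again,
\[
\|G_s-G_{s'}\|\le C|s-s'|^{3/2}+o(1).
\]
Divide the segment from $0$ to $s$ into $L$ equal parts. Since $G_0=I_n$, we get $\limsup\sup_{s\in\mathcal I}\|G_s-I_n\|\le CL^{-1/2}$ for every $L$. Thus $G_s\to I_n$ uniformly on $\mathcal I$, and the endpoints of $\mathcal I$ tend to $\pm K$. As $K$ is arbitrary, \eqref{eq:kl} gives $\rho(x_s,x_{s'})\to|s-s'|$ for all fixed $s,s'$.

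Let $\Delta(s)=f(x_s)+f(x_{-s})-2f^o$. By the parallelogram law, for every fixed $s$,
\begin{equation}\label{eq:second}
\|\Delta(s)\|^2=2\rho(x_s)^2+2\rho(x_{-s})^2-\rho(x_s,x_{-s})^2\to0 .
\end{equation}

\emph{Step 3: $\kappa\to0$.} Fix $L\ge1$. If $R_i\le L\delta$, the triangle inequality gives
\[
\sigma_i\Delta_i(L+1)\ge2(L+1)\delta-2R_i\ge\delta^2/(\delta+R_i).
\]
If $R_i>L\delta$, put $b_i=e_i(x^o)^\top v$ and $w_i=\delta\sqrt{1-b_i^2}$. The distances from $a_i$ to $x_{\pm1}$ are the lengths of the plane vectors $(R_i\pm\delta b_i,w_i)$. Adding these vectors, we find
\[
\sigma_i\Delta_i(1)\ge2\sqrt{R_i^2+w_i^2}-2R_i\ge\frac{\delta^2(1-b_i^2)}{\delta+R_i}.
\]
So $\delta^2/(\delta+R_i)\le\sigma_i\Delta_i(1)+\delta|b_i|/L$ for these sensors. Moreover, $\sum_i\delta^2b_i^2/\sigma_i^2\le\delta^2v^\top Fv=1$. Combining the two groups,
\[
\kappa\le\|\Delta(L+1)\|+\|\Delta(1)\|+1/L .
\]
By~\eqref{eq:second}, and since $L$ is arbitrary, $\kappa\to0$.

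\emph{Step 4: $\gamma\to\infty$.} Suppose that $\gamma$ is bounded along a subsequence. There, Lemma~\ref{le:mirror} provides points $x$ with $\rho(x)$ bounded and $\|x-x^o\|\ge\delta/\sqrt\kappa$. Set $x=x^o$ off the subsequence. The resulting sequence is confusable, yet $\|\theta\|\ge\kappa^{-1/2}\to\infty$ on the subsequence. This contradicts Step 1. \hfill$\square$

\section{Proof of Theorem~\ref{th:first}}\label{ap:alg}
Let $B(y)=-\log\omega(y)$. Direct differentiation gives, at every interior point $y$ of $\mathcal Y$,
\begin{equation}\label{eq:barrier}
\begin{split}
\nabla B(y)^\top(y-y^o)&=T_y(y^o)-1,\\
(y-y^o)^\top\nabla^2B(y)(y-y^o)&=T_y(y^o)^2+1 .
\end{split}
\end{equation}

\begin{lemma}\label{le:sc}
Step~\eqref{eq:newton} stays in the interior of $\mathcal Y$. If $\eta>1/5$, it decreases $H_k$ by more than $1/60$.
\end{lemma}
\begin{proof}
We use the following facts from~\cite[Sec.~4.1]{nesterov}. Let $\phi$ be convex, have a positive definite Hessian, and tend to infinity at the boundary of its domain. Suppose that it is self-concordant, that is, $|\phi'''|\le2(\phi'')^{3/2}$ along every line. Then the open unit ball of the Hessian norm at any point lies in the domain. A damped Newton step stays in the domain and decreases $\phi$ by at least $\eta-\log(1+\eta)$. The function $B$ satisfies these hypotheses.

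Differentiate along a fixed line. The function $u_i=f_i^2$ is affine and is nonnegative on the unit Hessian ball of $B$. Hence $|u_i'|\le u_i\sqrt{B''}$. Now $H_k=\Psi+B+\text{affine}$, where $\Psi$ is a positive combination of the $u_i^{3/2}$. Since $(u_i^{3/2})'''=-(u_i^{3/2})''u_i'/(2u_i)$,
\[
|H_k'''|\le\tfrac12\Psi''\sqrt{B''}+2(B'')^{3/2}\le2(H_k'')^{3/2}.
\]
So the facts apply to $H_k$. Finally, $1/5-\log(6/5)>1/60$.
\end{proof}

The analysis rests on the potential
\[
V_k=\|f(y_k)-f^o\|^2/\lambda_k+2T_{y_k}(y^o).
\]

\begin{lemma}\label{le:inv}
On the event of Lemma~\ref{le:noise}, if $V_k\le10$ and $\lambda_k\ge16\Lambda$, then $V_{k+1}\le10$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_{k+1}\ge8\Lambda$ and $g=f(y_k)$. Let $E_0=\|g-f^o\|^2/(2\lambda)$ and $T_0=T_{y_k}(y^o)$, so that $E_0+2T_0\le10$. For an interior point $y$, put $p=f(y)$, $U=T_{y_k}(y)$, $E=\|p-f^o\|^2/\lambda$ and
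\begin{align*}
A&=\frac1\lambda\sum_i\frac{(p_i-f_i^o)^2(p_i+f_i^o)}{g_i},\\
N&=\frac1\lambda\sum_i\xi_i\frac{p_i^2-(f_i^o)^2}{g_i}.
\end{align*}

\emph{Step 1: the signal.} Let $b=|p_i-f_i^o|$ and $w=|g_i-f_i^o|$. Then $g_i\le p_i+f_i^o+w$ and $p_i+f_i^o\ge b$. So the $i$-th summand in $\lambda A$ is at least $b^3/(b+w)$, read as $0$ if $b=w=0$. This is at least $(5b^2-w^2)/8$, because
\[
8b^3-(5b^2-w^2)(b+w)=(b-w)^2(3b+w).
\]
Summing over $i$ gives
\begin{equation}\label{eq:A}
A\ge(5E-2E_0)/8 .
\end{equation}

\emph{Step 2: the noise.} Let $\vartheta=1/(1+U)$ and $y'=y^o+\vartheta(y-y^o)\in\mathcal Y$. Then $T_{y_k}(y')\le T_0+\vartheta U\le6$. By Lemma~\ref{le:dom}, $f(y')\preceq3g$ and $f^o\preceq\sqrt6\,g$. So~\eqref{eq:n2} applies to the pair $(f(y'),g)$.

The map $u\mapsto(\sqrt u-f_i^o)^2$ is convex, so $\|f(y')-f^o\|^2\le\vartheta\lambda E$. Also, $N$ is affine in $y$ and vanishes at $y^o$, so its value at $y'$ is $\vartheta N$. Dividing~\eqref{eq:n2} by $\vartheta\lambda$ yields
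\begin{equation}\label{eq:N}
\begin{split}
|N|&\le\epsilon_0E+(1+U)(2\epsilon_0E_0+\Lambda/\lambda)\\
&\le\epsilon_0E+(1+U)/4 .
\end{split}
\end{equation}

\emph{Step 3: the Newton loop ends with $\eta\le1/5$.} Up to an additive constant, $H_k(y)$ equals
\[
\sum_i\frac{(p_i-f_i^o)^2(2p_i+f_i^o)}{3\lambda g_i}-N+\frac U2-\log\frac{\omega(y)}{\omega(y_k)} .
\]
At $y=y_k$ we have $p=g$, $U=1$ and $E=2E_0\le20$. There the expression is at most
\[
20(2+\sqrt6)/3+5/8+1/2<31 .
\]
At any interior $y$, the sum is at least $A/3$, and $\omega(y)/\omega(y_k)\le U$. By~\eqref{eq:A} and~\eqref{eq:N}, the expression is at least
\[
\Big(\frac5{24}-\epsilon_0\Big)E-\frac56-\frac14+\frac U4-\log U>-2 .
\]
So $H_k$ can decrease by at most $33$. By Lemma~\ref{le:sc}, at most $1980$ steps can start with $\eta>1/5$. Hence $\eta(y_{k+1})\le1/5$.

\emph{Step 4: contraction.} Now take $y=y_{k+1}$ and $T=T_y(y^o)$. By~\eqref{eq:barrier},
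\begin{equation}\label{eq:grad}
\nabla H_k(y)^\top(y-y^o)=A-N+\frac{U-T_0}2+T-1 .
\end{equation}
By Lemma~\ref{le:dom}, $(p_i+f_i^o)/(2p_i)\le1+T$. So the squared norm of $y-y^o$ with respect to $\nabla^2H_k(y)$ is
\begin{align*}
\sum_i\frac{(p_i^2-(f_i^o)^2)^2}{2\lambda g_ip_i}+T^2+1&\le A(1+T)+(1+T)^2\\
&\le(A/2+1+T)^2 .
\end{align*}
By Cauchy-Schwarz and Step 3, the quantity~\eqref{eq:grad} is at most $(A/2+1+T)/5$. Rearranging,
\[
\tfrac9{10}A+\tfrac45T+\tfrac12U\le\tfrac65+\tfrac12T_0+N .
\]
Insert~\eqref{eq:A} and~\eqref{eq:N}, and discard the remaining term $U/4\ge0$ on the left. This gives
\[
\big(\tfrac9{16}-\epsilon_0\big)E+\tfrac45T\le\tfrac{29}{20}+\tfrac9{40}E_0+\tfrac12T_0\le\tfrac{29}{20}+\tfrac{10}4<4 .
\]
The left side is at least $\frac25(E+2T)=\frac25V_{k+1}$.
\end{proof}

\begin{lemma}\label{le:round}
If $V_k\le10$, then $\rho(x_k)^2\le200\lambda_k$.
\end{lemma}
\begin{proof}
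Let $g=f(y_k)$, and let $\chi(x)^2$ be the objective in~\eqref{eq:round}. Since $(f_i(x)+g_i)/g_i\ge1$, we have $\|f(x)-g\|\le\chi(x)$ for every $x$. Since $f^o\preceq\sqrt6\,g$, we have $\chi(x^o)\le(1+\sqrt6)\|g-f^o\|$. As $\chi(x_k)\le\chi(x^o)$, it follows that
\[
\rho(x_k)\le(2+\sqrt6)\|g-f^o\|\le\sqrt{200\lambda_k}.\qedhere
\]
\end{proof}

\emph{Proof of~\eqref{eq:tail}.} Let $\zeta_0=-\xi^\top f^o/\|f^o\|$, with $\zeta_0=0$ if $f^o=0$. Apply Lemma~\ref{le:noise} with $t+1$ in place of $t$, together with Gaussian tail bounds. With probability at least $1-e^{-t}$, its conclusions hold and
\[
\Lambda+\zeta_0^2+\|\xi\|^2/m\le C(n+t).
\]
On this event~\eqref{eq:select} holds. It therefore suffices to find one candidate among $\bar a,x_0,\dots,x_k$ with $\rho^2\le C(n+t)$.

Suppose first that $W\|x^o-\bar a\|^2>4\|\bar d\|^2$. Ranges are $1$-Lipschitz and $\bar a$ is the weighted centroid, so
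\[
\rho(\bar a)^2\le W\|x^o-\bar a\|^2\le\|f^o\|^2 .
\]
Then $\|f^o\|/2>\|\bar d\|\ge\|f^o\|-\zeta_0$. Hence $\rho(\bar a)\le\|f^o\|<2\zeta_0$, as required.

Otherwise $T_{y_0}(y^o)\le1$. The Lipschitz property of distances in $\R^{n+1}$ gives
\[
\|f(y_0)-f^o\|^2\le W\big(\|x^o-\bar a\|^2+\omega(y_0)\big)\le8\lambda_0 ,
\]
so $V_0\le10$. Let $j$ be the first index at which either $\lambda_j<16\Lambda$ or the algorithm stops. By Lemmas~\ref{le:inv} and~\ref{le:round}, $\rho(x_j)^2\le200\lambda_j$. If $\lambda_j<16\Lambda$, this is at most $3200\Lambda$. If the algorithm stops at $j$, then
\[
800\,m\lambda_j\le Q(x_j)\le2\|\xi\|^2+400\lambda_j ,
\]
so $\rho(x_j)^2\le200\lambda_j\le\|\xi\|^2/m$. This proves~\eqref{eq:tail}.

\emph{Running time.} The minimum of $Q$ is attained. The set $f(\R^n)$ has Lebesgue measure zero in $\R^m$, because $f$ is Lipschitz and $m>n$. So, almost surely, $\min Q>0$ and $\bar d\ne0$. The first bound on $k$ now follows from $Q(x_k)\ge\min Q$.

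If $m\ge C(n+t)$, then with probability at least $1-e^{-t}$, both $m/2\le\|\xi\|^2\le2m$ and~\eqref{eq:sandwich} hold, with $\Lambda\le m/8$. On this event $\min Q\ge m/4$ and $\|\bar d\|^2\le2\|f^o\|^2+4m$, which gives the second bound. Each stage has at most $2000$ Newton steps. Each step forms and solves a linear system of size $n+1$ in $O(mn^2)$ operations. \hfill$\square$

\end{document}
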